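# On Learning Conjunctions with Malicious Noise from Weakly Correlated Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much malicious noise can be tolerated in learning conjunctions when all that is known about the distribution is a bound $\Lambda$ on the largest eigenvalue of its correlation matrix. We give a polynomial time algorithm for noise rate $\Omega(\epsilon^2/\Lambda)$. For $\Lambda\ge2$, improving this rate by more than a constant factor is NP-hard, even if the hypothesis may be any function of constantly many halfspaces. The exponent 2 remains optimal for every $\Lambda>1$. At $\Lambda=1$, which is pairwise independence, the information-theoretic rate $\Omega(\epsilon)$ can be reached in quasi-polynomial time for every fixed $\epsilon$.

## 1 Introduction

In the malicious noise model [Val85], each example is replaced with probability $\eta$ by an arbitrary labeled example. Learning to error $\epsilon$ requires $\eta<\epsilon/(1+\epsilon)$ [KL88], and a learner with unlimited time can handle $\eta=\Omega(\epsilon)$. Efficient learners do much worse, even for conjunctions. Under arbitrary distributions on $n$ variables, the best rate we know of for polynomial time is about $\epsilon/n^{1/3}$ [ABS10]. The algorithms of [DKR25, CPS25] reach the optimal order in time $2^{\tilde O(n^{1/3})}$.

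Mansour and Parnas [MP96] obtained the rate $\epsilon^{5/3}/n^{2/3}$ for product distributions. They pointed out that independence enters their proof at a single step, and that weaker conditions can replace it. In particular, they obtained the rate $\epsilon^3/(\alpha n)^2$ when every variable is zero with probability at most $\alpha$.

Later work removed the dependence of the rate on $n$, but relies on much more of the distribution, such as product or symmetric structure, hypercontractivity, or strong tail bounds [FK15, DKS18, KSTV25, DIM26]. For example, under the uniform distribution all halfspaces can now be learned to error $\tilde O(\eta)$ in polynomial time [DIM26].

We go in the opposite direction and ask what can be done if only the *pairwise correlations* are controlled. Let $\Lambda$ bound the largest eigenvalue of the correlation matrix of the variables. The biases of the variables are arbitrary and unknown, and nothing is assumed about higher moments. Thus $\Lambda=1$ means pairwise independence, and $\Lambda=n$ is no restriction.

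We show that noise rate $\Omega(\epsilon^2/\Lambda)$ can be tolerated in polynomial time. The hypothesis is a halfspace, or a conjunction at the cost of a factor $\log(1/\epsilon)$ in the rate. We then show that for every $\Lambda>1$ and all small $\epsilon$, tolerating a rate of $O(\epsilon^2/(\Lambda-1))$ is NP-hard. So for $\Lambda\geq2$ the threshold is $\Theta(\epsilon^2/\Lambda)$, up to absolute constants.

Exact pairwise independence behaves differently. There we tolerate noise rate $\Omega(\epsilon)$ in time $n^{O_\epsilon(\log n)}$, which is impossible for any $\Lambda>1$ unless NP has randomized quasi-polynomial algorithms. We also show that it is NP-hard to reach this rate in time polynomial in both $n$ and $1/\epsilon$, under any constant amount of independence. Finally, we settle the second class of [MP96]: for constant $\alpha n$ its threshold is $\Theta(\epsilon^2/(\alpha n))$.

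The lower bounds come from a result of independent interest. Suppose every example has $O(k)$ zeros and some conjunction has error $O(1/k)$. Then it is NP-hard to find a function of constantly many halfspaces with error noticeably below $1/2$. Hardness of weakly learning a noisy conjunction was proved in [Fel06] for conjunctions as hypotheses, in [FGRW12] for halfspaces, and in [GS21] for functions of halfspaces. What we add is the optimal relation between the noise and the number of zeros, which is what lets us control the correlations.

Like those results, all our lower bounds restrict the hypothesis. They cover the hypotheses of [MP96] and of our own algorithms. We do not prove hardness for arbitrary hypotheses; see [ABX08] for the obstacles to basing that on NP-hardness.

Section 2 fixes the model. Section 3 gives the algorithm and Section 4 analyzes it. Section 5 proves the lower bound. Section 6 treats pairwise independence and the class of [MP96].

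## 2 The Learning Model

Number the literals over $x\in\{0,1\}^n$ from $1$ to $2n$. Let $y_i=y_i(x)$ be $1$ if literal $i$ is false on $x$, and $0$ otherwise. For a set $A$ of literals, put $Z_A=\sum_{i\in A}y_i$. The target $c$ is the conjunction of an unknown set $S$, so $c(x)=1$ exactly when $Z_S=0$.

We identify a distribution $D$ on $\{0,1\}^n$ with the distribution of $(x,c(x))$. The learner draws examples $(x,b)$ from
$$D_\eta=(1-\eta)D+\eta D_N,$$
where $D_N$ is arbitrary. Equivalently, $D_\eta$ is any distribution with $D_\eta\geq(1-\eta)D$.

**Definition 2.1** *An algorithm learns conjunctions with noise rate $\eta$ over a class $\mathcal D$ if, for every conjunction $c$, every $D\in\mathcal D$ and every $D_N$, it outputs with probability $1-\delta$ a hypothesis $h$ with $error(h)=\Pr_D[h(x)\ne c(x)]\le\epsilon$. It is efficient if its running time is polynomial in $n$, $1/\epsilon$ and $1/\delta$.*

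In [MP96] the error is measured under $D_\eta$, which changes it by at most $\eta$. We write $H_\ell$ for the class of Boolean functions of $\ell$ halfspaces.

**Definition 2.2** *For $\Lambda\geq1$, the class $\mathcal K(\Lambda)$ consists of the distributions $D$ such that, for all real $v$,*
$$\mathrm{Var}_D\Big(\sum_jv_jx_j\Big)\le\Lambda\sum_jv_j^2\,\mathrm{Var}_D(x_j).$$

For example, $D\in\mathcal K(\Lambda)$ if each variable is correlated with at most $\Lambda-1$ others. A correlation matrix with no eigenvalue above $1$ is the identity, so $\mathcal K(1)$ is the class of pairwise independent distributions. We may assume $\Lambda\le n$.

Let $p_i=E_D[y_i]$. A linear form $v\cdot y$ is a sum of affine functions of the individual $x_j$. Bounding the variance of each by its second moment gives
$$\mathrm{Var}_D(v\cdot y)\le\Lambda\sum_iv_i^2p_i.\tag{1}$$

For a finite measure $\nu$, we write $\nu(f)$ for the integral of a function or the mass of an event, and $|\nu|$ for the total mass. The *$\nu$-error* of $h$ is $\nu(h(x)\ne b)$. For a vector $q$ we write $q(A)=\sum_{i\in A}q_i$.

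## 3 An Algorithm for Weakly Correlated Distributions

The algorithm removes outliers and then minimizes a convex loss, a scheme familiar from [KLS09, ABL17, DKK+16]. Two points need care. First, the right side of (1) involves the unknown $p_i$, which the noise can inflate by large factors. We therefore look for a reweighting that satisfies (1) with respect to its *own* marginals. Second, a variance bound does not limit how many literals of $S$ a noisy positive example typically falsifies. For this we adapt the device of [MP96] of discarding examples with many zeros in a chosen set.

Let $\lambda\in(0,1]$ be a parameter, and set
$$K=12\Lambda,\qquad\rho=\epsilon/15,\qquad\theta=\lambda\rho^2/K,\qquad\tau=\theta/(2n).$$
Draw $m$ examples, and let $y^a$ be the vector $y$ of example $a$.

1. Find numbers $0\le t_{aa'}\le t_a\le1$ such that
$$\operatorname{avg}_at_a\geq1-\theta/2,\qquad\operatorname{avg}_{a'}t_{aa'}\geq\tfrac34t_a\quad\text{for all }a,$$
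$$\operatorname{avg}_{a,a'}t_{aa'}(y^a-y^{a'})(y^a-y^{a'})^\top\preceq3\Lambda\operatorname{diag}\big(\operatorname{avg}_at_a(y^a+\tau\mathbf 1)\big).$$
Let $\nu$ be the distribution on the sample proportional to $t_a$, and let $\nu^+$ be its restriction to the positive examples. Put $P=|\nu^+|$ and $q_i=\nu(y_i)$.

2. If $P<8\rho$, output the constant $0$. Otherwise let
$$U=\{i:\nu^+(y_i)\le Pq_i/2\},$$
and let $\sigma$ be the restriction of $\nu^+$ to the examples with $Z_U\le3K/\rho$.

3. By linear programming, minimize over $w\in[0,1]^{2n}$ the loss
$$\mathcal L(w)=\sigma(w\cdot y)+\nu\big((1-b)\max(0,1-w\cdot y)\big).$$
Output the halfspace $h_w$ that accepts $x$ when $w\cdot y<1/2$.

## 4 Proof of Correctness

We first show that $\nu$ is close to the clean sample and has small variances. We then bound what Step 2 discards, and the loss of the target on what is left. Lemmas 4.1–4.3 hold for any $\theta\le1/6$, and we use them again in Section 6.

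Let $\hat D$ be the uniform distribution on the examples that were drawn from $D$, and let $\hat p_i=\hat D(y_i)$.

**Lemma 4.1** *Let $\eta\le\theta/4$. For some $m$ polynomial in $n$, $1/\theta$ and $\log(1/\delta)$, the following hold with probability $1-\delta$. At most a $\theta/2$ fraction of the sample is noisy. Every halfspace has error at most its $\hat D$-error plus $\theta$. For all $i,j$ we have $|\hat D(y_iy_j)-D(y_iy_j)|\le\tau^2/8$. For all $v$,*
$$\mathrm{Var}_{\hat D}(v\cdot y)\le\Lambda\sum_iv_i^2(\hat p_i+\tau).\tag{2}$$

**Proof:** The first three claims follow from Hoeffding's inequality and the VC bound. By the third, the covariance matrices of $y$ under $D$ and $\hat D$ differ by at most $3\tau^2/8$ in each entry, and hence by at most $\tau/2$ in operator norm. Also $p_i\le\hat p_i+\tau/2$. Now (2) follows from (1). □

From here on we assume that these events hold. The next lemma describes the outcome of Step 1.

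**Lemma 4.2** *Step 1 can be carried out in polynomial time. The resulting $\nu$ is within total variation distance $\theta$ of $\hat D$, and $c$ has $\nu$-error at most $\theta$. For every set $A$ of literals,*
$$\mathrm{Var}_\nu(Z_A)\le K(q(A)+\theta).$$

**Proof:** Let $t_a$ indicate the clean examples, and let $t_{aa'}=t_at_{a'}$. The linear constraints hold. By (2), the matrix inequality holds even with $2\Lambda$ in place of $3\Lambda$. So this semidefinite program is feasible with slack $(\tau/2)I$, and the ellipsoid method finds a solution.

Both $\nu$ and $\hat D$ are within distance $\theta/2$ of the uniform distribution on the sample. This gives the claims on the distance and on the error of $c$.

Let $f_a$ be the value of $Z_A$ on example $a$, and let $f_*$ be a median of these values. For each $a$, at most half of the indices $a'$ have $|f_a-f_{a'}|<|f_a-f_*|$. They contribute at most $t_a/2$ to $\operatorname{avg}_{a'}t_{aa'}$. Therefore
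$$\operatorname{avg}_{a'}t_{aa'}(f_a-f_{a'})^2\geq\tfrac14t_a(f_a-f_*)^2.$$
Average over $a$, and apply the matrix inequality to the indicator vector of $A$. We get $\nu((Z_A-f_*)^2)\le12\Lambda(q(A)+\tau|A|)$, and $\tau|A|\le\theta$. □

In particular, every halfspace has error at most its $\nu$-error plus $2\theta$. Also, by Cauchy–Schwarz, for every event $F$,
$$\big|\nu(Z_A1_F)-\nu(F)q(A)\big|\le\sqrt{K\nu(F)(q(A)+\theta)}.\tag{3}$$

The following lemma reduces learning to finding a large part of $\nu^+$ on which $Z_S$ has small integral.

**Lemma 4.3** *Run Step 3 with any measure $\sigma\le\nu^+$, and put $d=P-|\sigma|$. Then $h_w$ has $\nu$-error at most $d+2(\sigma(Z_S)+\theta)$. For any integer $\kappa\geq1$, one can also find efficiently a conjunction with $\nu$-error at most $d+\kappa(\sigma(Z_S)+\theta)+e^{-\kappa}$.*

**Proof:** The minimizer satisfies $\mathcal L(w)\le\mathcal L(1_S)\le\sigma(Z_S)+\theta$. Every example misclassified by $h_w$ has loss at least $1/2$, which gives the first claim.

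For the second, choose each literal $i$ independently with probability $\min(1,\kappa w_i)$. The resulting conjunction rejects $x$ with probability at most $\kappa\,w\cdot y$. It accepts $x$ with probability at most
$$e^{-\kappa\,w\cdot y}\le\max(0,1-w\cdot y)+e^{-\kappa}.$$
So its expected $\nu$-error obeys the bound, and the method of conditional expectations finds a good choice. □

Now suppose that $P\geq8\rho$ and that $\sigma$ comes from Step 2. We show that little is discarded.

**Lemma 4.4** $P-|\sigma|\le\rho/2$.

**Proof:** Apply (3) to $U$ and the event $b=1$. By the definition of $U$,
$$Pq(U)/2\le\sqrt{KP(q(U)+\theta)}.$$
Hence $q(U)\le\max(\theta,8K/P)\le K/\rho$. By Chebyshev's inequality,
$$\nu(Z_U>3K/\rho)\le\frac{K\cdot2K/\rho}{(2K/\rho)^2}=\frac\rho2.\qquad\square$$

The cutoff controls the literals of $S$ inside $U$. A literal of $S$ lies outside $U$ only if the noise falsifies it often, and the variance bound limits how much of this can happen.

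**Lemma 4.5** $\sigma(Z_S)\le5\lambda\rho$.

**Proof:** Let $F$ be the event that $b=1$ and $Z_S>0$. Then $\nu(F)\le\theta$, so
$$\sigma(Z_{S\cap U})\le3K\theta/\rho=3\lambda\rho.$$
Let $A=S\setminus U$. Using the definition of $U$, then (3), and then $\theta\le\min(\rho,\lambda)$, we get
$$4\rho\,q(A)\le\tfrac12Pq(A)\le\nu^+(Z_A)=\nu(Z_A1_F)\le\rho\,q(A)+\rho\sqrt{\lambda(q(A)+\lambda)}.$$
So $3q(A)\le\sqrt{\lambda(q(A)+\lambda)}$, which forces $q(A)\le\lambda/2$. Substituting this on the right gives $\nu^+(Z_A)\le2\lambda\rho$. □

**Theorem 4.1** *Conjunctions are efficiently learnable over $\mathcal K(\Lambda)$ by halfspaces with noise rate $\epsilon^2/(10800\Lambda)$, and by conjunctions with noise rate $\Omega(\epsilon^2/(\Lambda\log(2/\epsilon)))$.*

**Proof:** The noise rate tolerated is $\theta/4=\lambda\epsilon^2/(10800\Lambda)$. If $P<8\rho$, the constant $0$ has error at most $8\rho+2\theta<\epsilon$.

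Otherwise combine Lemmas 4.3–4.5, noting that $\theta\le\lambda\rho$. With $\lambda=1$, the halfspace has error at most $\rho/2+12\rho+2\theta\le\epsilon$. With $\kappa=\lceil\ln(1/\rho)\rceil$ and $\lambda=1/\kappa$, the conjunction has error at most $\rho/2+6\rho+\rho+2\theta\le\epsilon$. □

## 5 A Matching Lower Bound

We first build hard instances in which every example has few zeros. We then place such an instance inside an event of probability $5\epsilon$, where it has little effect on the correlation matrix.

A *2-to-1 game* consists of a probability distribution on the edges $e=(v,u)$ of a bipartite graph, and a two-to-one map $\pi_e:[2R]\to[R]$ for each edge. A labeling $a$ satisfies $e$ if $\pi_e(a(v))=a(u)$. The *value* of the game is the largest probability of a satisfied edge. We use the following theorem [DKKMS18, KMS18].

> For every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish games of value at least $1-\zeta$ from games of value at most $\zeta$.

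Random labelings show that $R\geq1/\zeta$. Let $V$ be the set of left vertices. We may assume that each has probability at most $2/|V|$. Indeed, splitting a vertex of probability $p$ into $\lceil p|V|\rceil$ equal copies does not change the value.

As in [FGRW12], the positive and negative examples will come from two distributions with matching low moments. Fix an even $k\geq8$ and let $\Sigma=\{0,\dots,k/2-1\}$. Call a pair in $\Sigma^2$ *active* if it contains a $0$. A uniform pair is active with probability $s/k$, where $s=4-4/k$.

Define two random variables, both of mean $s$.

- $J_0$ equals $k$ with probability $\beta=(s-1)/(k-1)$, and equals $1$ otherwise.
- $J_1$ takes values in $\{0,k/2,k\}$. It equals $k/2$ with probability $4(1-\beta)(k-1)/k^2$. This contributes less than $2$ to its mean, and $\Pr[J_1=k]$ is chosen to make the mean $s$.

Then $\Pr[J_1>0]\le2s/k\le8/k$, so $J_1$ is well defined. Both variables have $E[J(k-J)]=(1-\beta)(k-1)$, so their second moments agree.

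Define a distribution $\mu_b$ on $(\Sigma^2)^k$ as follows. Choose a uniformly random set of $J_b$ positions. Put independent uniform active pairs in these positions, and independent uniform inactive pairs in the others. Each position is uniform on $\Sigma^2$, and *any two positions have the same joint law under $\mu_0$ and $\mu_1$.*

The learning instance has a variable $(v,z)$ for every $v\in V$ and $z\in\Sigma^{2R}$. Let $N$ be the number of variables. An example from the distribution $Q$ is drawn as follows.

1. Choose a uniform label $b$. Choose a right vertex $u$ according to the edge distribution, and then $k$ independent edges $e_j=(v_j,u)$ conditioned on $u$.
2. For each $r\in[R]$ independently, draw from $\mu_b$ and write the $j$th pair into the coordinates $\pi_{e_j}^{-1}(r)$ of a string $z_j$. Let $z_j'$ be $z_j$ with the two entries of each such pair exchanged.
3. In each of the $2k$ strings, independently resample each coordinate with probability $1/k$. Call the results $\tilde z_j$ and $\tilde z_j'$.
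4. Set the variables $(v_j,\tilde z_j)$ and $(v_j,\tilde z'_j)$ to $0$, and all others to $1$.

The distribution $Q$ can be written down in polynomial time. Given $b$ and the edges, each string is uniform. Hence each variable is zero with probability at most $4k/N$.

**Lemma 5.1** *If the value is at least $1-\zeta$ and $\zeta\le1/(2k^2)$, then some monotone conjunction has $Q$-error at most $7/k$.*

**Proof:** Take a good labeling $a$, and the conjunction of all variables $(v,z)$ with $z_{a(v)}=0$. Except with probability $k\zeta$, all $k$ edges are satisfied. In that case one of $z_j,z_j'$ has a $0$ in coordinate $a(v_j)$ exactly when the $j$th pair drawn for $r=a(u)$ is active.

If $b=0$, some pair is active, and Step 3 destroys the corresponding $0$ with probability at most $1/k$. If $b=1$, some pair is active with probability at most $8/k$, and Step 3 creates a relevant $0$ with probability at most $2k\cdot\frac1k\cdot\frac2k=4/k$. The error is at most $13/(2k)+k\zeta\le7/k$. □

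We turn to games of small value. Let $\mathsf T$ be the noise operator on $\Sigma^{2R}$ that keeps each coordinate with probability $\sqrt{1-1/k}$ and resamples it otherwise. Step 3 corresponds to $\mathsf T^2$. By hypercontractivity [Wol07; O'D14, Chapter 10], there is a $t\in(2,3]$, depending only on $k$, such that under the uniform measure
$$\|\mathsf Tf\|_t\le\|f\|_2\quad\text{for all }f.\tag{4}$$

The next lemma replaces arbitrary real weights by a bounded number of colors.

**Lemma 5.2** *Let $h\in H_\ell$, and let $B\le|\Sigma|^{2R}$ be a power of $|\Sigma|$. There are a coloring of the variables with $B^\ell$ colors, and a function $h'$ of $v_1,\dots,v_k$ and the colors of the $2k$ chosen variables, such that*
$$\Pr[h\ne h']\le(2k^2+2k\ell)B^{1/t-1/2}.$$

**Proof:** Fix $b$ and the edges. Consider one of the strings, with value $z$ before Step 3 and $\tilde z$ after it. Partition $\Sigma^{2R}$ into $B$ equal bins, and suppose that one bin is selected as a function of the other $2k-1$ final strings. Given $z$ and those strings, $\tilde z$ lies in a bin $A$ with probability $\mathsf T^21_A(z)$. By (4), it lies in the selected bin with probability at most
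$$E_z\max_A\mathsf T^21_A(z)\le\Big(\sum_A\|\mathsf T^21_A\|_t^t\Big)^{1/t}\le B^{1/t-1/2}=:\xi.$$

In particular, the $2k$ final strings are distinct except with probability $2k^2\xi$. When they are distinct, a halfspace compares the sum of the weights of the $2k$ chosen variables with a threshold.

For each halfspace and each $v$, sort the variables $(v,z)$ by weight and cut the list into $B$ equal consecutive bins. Replace the $2k$ summands, one at a time, by the least weight in their bins. With the other summands fixed, the comparison is monotone along the sorted list, so it is constant on all bins but at most one. Each replacement therefore changes the outcome with probability at most $\xi$.

Color each variable by its $\ell$ bin numbers, and let $h'$ be the result of all the replacements. □

Next we show that the colors say almost nothing about the label. The proof is a replacement argument of the kind used in [Mos10].

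**Lemma 5.3** *Suppose the value is at most $\zeta$. For every coloring with $C$ colors and every $h'$ as above,*
$$\big|\Pr[h'=1\mid b=1]-\Pr[h'=1\mid b=0]\big|\le O_{k,C}\big(\zeta^{(t-2)/6}\big).$$

**Proof:** Let $f_{v,\chi}(z)$ indicate that $(v,z)$ has color $\chi$. Let $\mathsf L_af$ be $f$ minus its average over coordinate $a$. For an edge $e=(v,u)$, put
$$I_v(a)=\sum_\chi\|\mathsf L_a\mathsf Tf_{v,\chi}\|_2^2,\qquad I_e(r)=\sum_{a\in\pi_e^{-1}(r)}I_v(a).$$
The orthogonal decomposition by degree gives
$$\sum_aI_v(a)\le\max_{d\geq0}\,d(1-1/k)^d\cdot\sum_\chi\|f_{v,\chi}\|_2^2\le k.$$

Label the vertices independently, as follows. A left vertex $v$ gets label $a$ with probability $I_v(a)/k$. A right vertex picks a random incident edge $e'$ and gets label $r$ with probability $I_{e'}(r)/k$. Any remaining probability is assigned arbitrarily. Since the value is at most $\zeta$, for $j\ne j'$ we obtain
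$$E\sum_rI_{e_j}(r)I_{e_{j'}}(r)\le k^2\zeta.\tag{5}$$

Now fix the edges and a pattern of colors $(\chi_j,\chi'_j)_{j\le k}$. Given $b$, the pattern has probability $E\prod_jG_j(z_j)$, where
$$G_j(z_j)=g_j(z_j)\,g_j'(z_j'),\qquad g_j=\mathsf T^2f_{v_j,\chi_j},\qquad g'_j=\mathsf T^2f_{v_j,\chi'_j}.$$
Let $E_r$ denote averaging over the two coordinates $\{a,a'\}=\pi_{e_j}^{-1}(r)$. By (4),
$$\|g_j-E_rg_j\|_t\le\|\mathsf L_ag_j\|_t+\|\mathsf L_{a'}g_j\|_t\le2\sqrt{I_{e_j}(r)}.$$
The same bound holds for the second factor of $G_j$, since the exchange preserves the measure and commutes with $E_r$.

Both factors take values in $[0,1]$. So in $L^t$, the function $G_j$ is within $4\sqrt{I_{e_j}(r)}$ of a function that ignores these two coordinates. Hence $\Delta_{j,r}=G_j-E_rG_j$ has $\|\Delta_{j,r}\|_t\le8\sqrt{I_{e_j}(r)}$. As $|\Delta_{j,r}|\le1$ and $t\le3$,
$$\|\Delta_{j,r}\|_3^3\le8^3I_{e_j}(r)^{t/2}.$$

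Change the draws in Step 2 from $\mu_0$ to $\mu_1$, one $r$ at a time. Each $z_j$ is uniform throughout. At step $r$, expand $\prod_j(E_rG_j+\Delta_{j,r})$. A term with at most two factors $\Delta$ depends on at most two positions of the $r$th draw, so its expectation does not change.

Any other term contains factors $\Delta$ with three distinct indices $j,j',j''$. By Hölder's inequality, its expectation is at most $8^3X_r^{t/6}$ in absolute value, where $X_r=I_{e_j}(r)I_{e_{j'}}(r)I_{e_{j''}}(r)$. Again by Hölder's inequality, $\sum_rX_r^{1/3}\le k$. Thus
$$\sum_rX_r^{t/6}\le k\max_rX_r^{(t-2)/6}\le k\Big(k\sum_rI_{e_j}(r)I_{e_{j'}}(r)\Big)^{(t-2)/6}.$$
Sum over the at most $2^k$ terms and the $C^{2k}$ patterns. Then average over the edges, using Jensen's inequality and (5). □

**Theorem 5.1** *Fix an even $k\geq8$, an integer $\ell$ and $\gamma>0$. Let $Q$ be an explicitly given distribution on $\{0,1\}^N\times\{0,1\}$ in which every example has at most $2k$ zeros, and every variable is zero with probability at most $4k/N$. It is NP-hard to distinguish the following cases.*

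- *YES: some monotone conjunction has $Q$-error at most $7/k$.*
- *NO: every $h\in H_\ell$ has $Q$-error at least $1/2-\gamma$.*

*We may assume that $N$ exceeds any given constant.*

**Proof:** Choose $B$ so that the bound in Lemma 5.2 is at most $\gamma/2$. Then choose $\zeta$ so small that Lemma 5.1 applies and the bound in Lemma 5.3, with $C=B^\ell$, is at most $\gamma$. Since $R\geq1/\zeta$, a small $\zeta$ also makes $|\Sigma|^{2R}$ and $N$ as large as needed. □

We use Theorem 5.1 with $\gamma=1/20$. Suppose a randomized polynomial time procedure finds, in the YES case, some $h\in H_\ell$ with $Q$-error at most $2/5$. This error can be computed exactly, so NP = RP. All numerical parameters below are taken to be rational.

**Theorem 5.2** *Fix $\Lambda>1$, an integer $\ell$, and $\epsilon\le\min(1,(\Lambda-1)^2)/28000$. Unless NP = RP, no algorithm running in time polynomial in $n$ learns conjunctions over $\mathcal K(\Lambda)$ by $H_\ell$ with noise rate $7000\epsilon^2/(\Lambda-1)$.*

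**Proof:** Put $g=\Lambda-1$ and $\phi=5\epsilon$. Let $k$ be the largest even integer not exceeding $g/(100\epsilon)$. Then $k\geq8$ and
$$7/k\le1400\epsilon/g\le\min(1,g)/20.$$

Take $Q$ from Theorem 5.1, add a variable $x_0$, and define a distribution $M$ as follows.

- With probability $\phi$, set $x_0=1$ and draw the other variables and the label from $Q$.
- Otherwise, set $x_0=0$ and $b=0$, and draw the other variables independently with their marginals under $Q$.

Let $s_i=\mathrm{Var}_Q(x_i)$. For large $N$ we have $Q(x_i=0)\le2s_i$. An example of $Q$ has at most $2k$ zeros, so Cauchy–Schwarz gives $\mathrm{Var}_Q(\sum v_ix_i)\le4k\sum v_i^2s_i$. Each $x_i$ with $i\geq1$ has the same mean in both branches. Therefore
$$\mathrm{Var}_M\Big(v_0x_0+\sum_{i\geq1}v_ix_i\Big)\le v_0^2\phi(1-\phi)+(1+8k\phi)(1-\phi)\sum_{i\geq1}v_i^2s_i,$$
and $8k\phi\le0.4g$.

In the YES case, let $c_0$ be a monotone conjunction with $Q$-error $e_0\le7/k$. Take $c=x_0\wedge c_0$, and let $D$ be $M$ conditioned on $b=c(x)$. The conditioning removes mass
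$$\eta_0=\phi e_0\le7000\epsilon^2/g\le\epsilon.$$
So $M$ is a legal noisy oracle for $c$ and $D$ at the stated rate.

We check that $D\in\mathcal K(\Lambda)$. For every $f$ we have $\mathrm{Var}_D(f)\le\mathrm{Var}_M(f)/(1-\eta_0)$. Only examples with $x_0=1$ were removed, so
$$\mathrm{Var}_D(x_0)\geq(1-e_0)\phi(1-\phi),\qquad\mathrm{Var}_D(x_i)\geq(1-\phi)s_i.$$
Thus Definition 2.2 holds with the constant $(1+0.4g)/(1-e_0)^2$, which is at most $1+g$.

Run the learner on $M$. Its hypothesis has $M$-error at most $\epsilon+\eta_0\le2\epsilon$. The restriction of this hypothesis to $x_0=1$ is in $H_\ell$ and has $Q$-error at most $2\epsilon/\phi=2/5$. □

**Corollary 5.1** *Assume NP $\ne$ RP, and fix $\Lambda\geq2$, $\ell\geq1$ and $\epsilon\le1/28000$. The threshold noise rate for learning conjunctions over $\mathcal K(\Lambda)$ by $H_\ell$ in polynomial time is $\Theta(\epsilon^2/\Lambda)$, with absolute constants.*

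The same reduction excludes running time $n^{O(\log n)}$ for every $\Lambda>1$, unless NP has randomized algorithms with that running time.

## 6 Extensions

### 6.1 Pairwise independence

At $\Lambda=1$ we control each pair of literals, and not only the eigenvalues. This lets us approximate the unknown function $Z_S$ and use the approximation as a filter.

Run Step 1 with $\Lambda=1$ and $\theta=\epsilon/66$, and put $\bar q_i=q_i+\tau$. If $P<2\theta$, the constant $0$ is a good hypothesis, so assume $P\geq2\theta$. Then $\nu(Z_S=0)\geq\theta$. Applying (3) to this event gives $q(S)\le24/\theta$, and hence
$$\bar q(S)\le\Gamma:=25/\theta.$$

**Lemma 6.1** *One can find in polynomial time a measure $\sigma\le\nu^+$ with $|\sigma|\geq P-11\theta$ and*
$$\sigma(y_iy_j)\le7\bar q_i\bar q_j\quad\text{for all }i\ne j.\tag{6}$$

**Proof:** The conditions are linear in $\sigma$, so it suffices to show that they can be met. Let $Y=\{i:\hat p_i>2\bar q_i\}$. The measure $\omega=\hat D-\min(\hat D,\nu)$ has mass at most $\theta$. By (2) and Cauchy–Schwarz,
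$$\hat p(Y)/2\le\hat p(Y)-q(Y)\le\omega(Z_Y)\le\theta\hat p(Y)+\sqrt{\theta(\hat p(Y)+\theta)}.$$
As $\theta\le1/6$, this gives $\hat p(Y)\le10\theta$.

Let $\sigma$ be $\min(\hat D,\nu)$ restricted to the positive examples with $Z_Y=0$. Its mass is at least $P-11\theta$. If $i$ or $j$ is in $Y$, then (6) is trivial. Otherwise, by pairwise independence and Lemma 4.1,
$$\sigma(y_iy_j)\le p_ip_j+\tau^2/8\le(2.5\bar q_i)(2.5\bar q_j)+\bar q_i\bar q_j/8.\qquad\square$$

The next lemma uses enumeration of short averages, as in [LMM03, Bar15].

**Lemma 6.2** *Suppose that $\sigma$ satisfies (6) and $\sigma(Z_S)\le L\theta$, where $L\geq1$. One can compute a list of $n^{O(\theta^{-6}\log n)}$ vectors, in polynomial time each, one of which satisfies $\sigma((w\cdot y-Z_S)^2)\le3L\theta$.*

**Proof:** Let $G$ be the symmetric matrix with zero diagonal and entries $G_{ij}=\sigma(y_iy_j)/(\bar q_i\bar q_j)\in[0,7]$. Let $G_i$ be its $i$th row. Put
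$$\Pi(w)=\frac1\Gamma\sum_i\bar q_iw_iG_i,\qquad\gamma=\frac\theta{4\Gamma^2}.$$
The vector $\Pi(1_S)$ is a convex combination of the rows and the zero vector. By Hoeffding's inequality, it is within $\gamma$ in every coordinate of an average of $O(\gamma^{-2}\log n)$ of these vectors.

For each such average $g$, use linear programming to look for $w\in[0,1]^{2n}$ with
$$\bar q\cdot w\le\Gamma,\qquad\sigma(w\cdot y)\le L\theta,\qquad\|\Pi(w)-g\|_\infty\le\gamma.$$
For the right $g$, the vector $1_S$ is feasible. Let $w$ be the solution found for this $g$, and let $v=w-1_S$. Then
$$\sigma((v\cdot y)^2)=\sum_iv_i^2\sigma(y_i)+\Gamma\sum_j\bar q_jv_j\Pi(v)_j.$$
Since $v_i^2\le w_i+1_S(i)$, the first term is at most $2L\theta$. The second is at most $\Gamma\cdot2\Gamma\cdot2\gamma=\theta$. □

**Theorem 6.1** *Conjunctions are learnable by halfspaces over all pairwise independent distributions with noise rate $\epsilon/264$, in time $n^{O(\epsilon^{-6}\log(2/\epsilon)\log n)}\cdot\mathrm{polylog}(1/\delta)$.*

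**Proof:** Start with $\sigma$ from Lemma 6.1, and with the least $L$ of the form $48\cdot2^s$ such that $L\theta\geq\Gamma$. Then $\sigma(Z_S)\le L\theta$.

Take a good $w$ from Lemma 6.2, and let $\sigma'$ be the restriction of $\sigma$ to $w\cdot y\le L/4$. By Markov's inequality, the removed mass on which $Z_S=0$ is at most $48\theta/L$. The event $Z_S>0$ has $\sigma$-mass at most $\theta$, so by Cauchy–Schwarz,
$$\sigma'(Z_S)\le\theta L/4+\sqrt{\theta\cdot3L\theta}\le L\theta/2,$$
where we used $L\geq48$. The measure $\sigma'$ still satisfies (6). So we may halve $L$ and repeat, ending with the round $L=48$.

At the end, $\sigma(Z_S)\le24\theta$. The rounds remove mass at most $2\theta$ with $Z_S=0$, and at most $\theta$ with $Z_S>0$. Hence $P-|\sigma|\le14\theta$, and Lemma 4.3 gives a halfspace of $\nu$-error at most $64\theta$.

There are $O(\log(1/\theta))$ rounds. Try every sequence of choices from the lists, and output the halfspace of least $\nu$-error. Its error is at most $66\theta=\epsilon$. □

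This running time cannot be made polynomial in both $n$ and $1/\epsilon$, even with more independence.

**Theorem 6.2** *Fix integers $d\geq2$ and $\ell$, and $a\in(0,1)$. Unless NP = RP, no efficient algorithm learns conjunctions by $H_\ell$ with noise rate $a\epsilon$ over the $d$-wise independent distributions with unbiased bits.*

**Proof:** Take $Q$ from Theorem 5.1, with $k\geq36$ to be chosen below. Append $N$ new variables that equal $1$ in every example, so that $n=2N$. In the YES case, let $c$ be the conjunction of the good conjunction with all the new variables. Let $Q_x$ be the $x$-marginal of $Q$, and let $F$ be the $x$-marginal of the part of $Q$ that $c$ misclassifies. We will replace $F$ by a measure with the same low moments that can be hidden in the noise.

Write $u_i=1-x_i$ and $u^A=\prod_{i\in A}u_i$. Let $\mathcal R$ be the average of the $d+1$ product distributions in which every $u_i$ has mean $s_j=j/(d+2)$, for $j=1,\dots,d+1$. We claim that every $g=\sum_{|A|\le d}g_Au^A$ satisfies
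$$\Big(\sum_Ag_A^2\Big)^{1/2}\le C_d\,\mathcal R(|g|).\tag{7}$$
Indeed, $g_A=\partial_Ag(0)$. By interpolation along the line $s\mathbf 1$, this is a linear combination of the numbers $\partial_Ag(s_j\mathbf 1)$, with coefficients depending only on $d$. Under the $j$th product distribution,
$$\|g\|_2^2=\sum_A\big(\partial_Ag(s_j\mathbf1)\big)^2\big(s_j(1-s_j)\big)^{|A|},$$
and $\|g\|_2=O_d(\|g\|_1)$ by hypercontractivity [O'D14, Chapter 10]. This proves (7).

We have $|F|\le7/k$, and $F(u^A)\le4k/N$ for nonempty $A$, and $\sum_AF(u^A)\le4^k$. So for large $N$, $\sum_AF(u^A)^2\le(8/k)^2$. By (7), every $g$ of degree at most $d$ satisfies
$$|F(g)|\le\beta\,\mathcal R(|g|),\qquad\text{where }\beta=8C_d/k.$$
Choose $k$ so that $\beta\le a/10$. By the Hahn–Banach theorem, there is a function $f$ with $|f|\le\beta$ and $\mathcal R(fg)=F(g)$ for all such $g$.

Let $\chi_A$ be the parity characters, and put $G=Q_x+\beta\mathcal R$ and $\phi=1/(4(n+1)^d)$. Let $W$ be the measure whose density with respect to the uniform distribution is
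$$1-\phi\sum_{|A|\le d}G(\chi_A)\chi_A\in[1/2,3/2].$$
Define
$$D=W+\phi\big(Q_x-F+(\beta+f)\mathcal R\big).$$
This measure is nonnegative, and its moments of degree at most $d$ are those of the uniform distribution. So it is a $d$-wise independent distribution with unbiased bits.

Now define a measure $M$ on labeled examples that does not depend on $c$. It is the sum of three parts:

- $\phi Q$;
- $W+2\phi\beta\mathcal R$, with label $0$;
- the restriction of $W+2\phi\beta\mathcal R$ to the event that all new variables are $1$, with label $1$.

Then $M$ dominates $D$ labeled by $c$, and
$$|M|=1+\phi\beta+2^{-\Omega(N)}\le1+2\phi\beta.$$
Set $\epsilon=\phi/5$. Then $M/|M|$ is a noisy oracle of rate $2\phi\beta\le a\epsilon$. It can be sampled in polynomial time, up to negligible error, by rejection sampling. Since $D\geq\phi(Q_x-F)$, a hypothesis of error $\epsilon$ has $Q$-error at most $1/5+7/k\le2/5$. □

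### 6.2 Variables that are rarely zero

Let $\mathcal B(\alpha)$ be the class of distributions in which every variable is zero with probability at most $\alpha$. The rate $\epsilon^3/(\alpha n)^2$ of [MP96] for this class can be improved by the usual threshold rounding for covering problems (compare [CDKM00]). Theorem 5.1 shows that the improved rate is optimal.

**Theorem 6.3** *If $\alpha n\geq\epsilon$, conjunctions are efficiently learnable by conjunctions over $\mathcal B(\alpha)$ with noise rate $\epsilon^2/(400\alpha n)$. Conversely, fix $\ell$, $\epsilon\le1/10$ and $\beta\geq2800\epsilon$. Unless NP = RP, no polynomial time algorithm learns conjunctions by $H_\ell$ over $\mathcal B(\beta/n)$ with noise rate $2800\epsilon^2/\beta$.*

**Proof:** Let $T=4\alpha n/\epsilon$, so that the first rate is $\eta=\epsilon/(100T)$. Let $I$ be the set of all literals if $\alpha>\epsilon/4$, and the set of unnegated literals otherwise. In the first case $Z_I=n<T$ always. In the second case $D(Z_I>T)\le\epsilon/4$, by Markov's inequality. If $S\not\subseteq I$, the constant $0$ has error at most $\alpha\le\epsilon/4$.

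Draw a sample of polynomial size $m$. With high probability at most $2\eta m$ examples are noisy, and the clean examples estimate $D(Z_I>T)$ and the errors of all conjunctions to within $\epsilon/10$.

Discard the examples with $Z_I>T$. For $w\in[0,1]^I$, charge $\max_iw_iy_i$ for each remaining positive example, and $\max(0,1-w\cdot y)$ for each remaining negative one. Minimize the total charge by linear programming. If $S\subseteq I$, the minimum is at most $2\eta m$.

Keep the literals with $w_i\geq1/(2T)$. Every remaining example that their conjunction misclassifies has charge at least $1/(2T)$. So if $S\subseteq I$, there are at most $4T\eta m=\epsilon m/25$ such examples. In either case, this conjunction or the constant $0$ has error below $\epsilon/2$ on the whole sample. The better of the two has true error at most $\epsilon$.

For the converse, let $k$ be the largest even integer not exceeding $\beta/(40\epsilon)$, and take $Q$ from Theorem 5.1. Let $M$ draw from $Q$ with probability $5\epsilon$, and otherwise return the all-ones vector with label $1$. In the YES case, let $D$ be $M$ conditioned on agreeing with the good conjunction. This removes mass at most
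$$35\epsilon/k\le2800\epsilon^2/\beta\le\epsilon.$$
Under $D$, each variable is zero with probability at most $2\cdot5\epsilon\cdot4k/N\le\beta/N$. A hypothesis of error $\epsilon$ has $M$-error at most $2\epsilon$, and therefore $Q$-error at most $2/5$. □

Two questions about pairwise independence remain open. We do not know whether Theorem 6.1 holds in time polynomial in $n$ for fixed $\epsilon$. We also do not know the best exponent of $\epsilon$ for efficient algorithms at $\Lambda=1$.
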